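# OPTIMAL RATES FOR CROSS-VALIDATED MARKOV CLASSIFIERS OF CHARACTER SEQUENCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Character sequences can be classified by fitting a Markov model to each class, choosing the orders by V-fold cross-validation, and refitting on the whole training sample. This classifier is known to be Bayes risk consistent for fixed distributions, provided that every model of too low an order has a strictly larger error than the Bayes rule. For two classes and positive candidate orders, we remove this gap condition and prove a finite sample bound on the excess risk. The bound is free of the sequence length, lets the orders grow logarithmically with the sample size, and adapts to the unknown orders and margin. For a fixed alphabet and no margin assumption, it matches a minimax lower bound. The main step is to show that refitting rarely overturns a unanimous decision of the folds, even at wrong orders. With three classes, an example shows that the gap condition cannot simply be deleted, although pairwise classification does not need it. A vote over the folds attains the minimax rates under margin conditions, with no positivity or mixing assumption.

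*Key words and phrases:* Anti-concentration, Bayes risk consistency, Hellinger distance, margin condition, minimax rate, order of a Markov model, V-fold cross-validation, word frequency.

## 1. Introduction

A DNA segment or a string of binary diagnoses can be classified by fitting a Markov chain to each class and comparing likelihoods. Dutta, Chaudhuri, and Ghosh (2014), hereafter DCG, select the orders of the chains by cross-validation (CV) and prove in their Theorem 1 that the resulting classifier is Bayes risk consistent. That theorem gives no rate, and it keeps the distributions, the sequence length and the largest order fixed. It also needs a *gap condition*: when some order is too low, no choice of parameters may attain the Bayes risk. Two examples from their paper show why one would like more.

The first is the promoter gene data, with 53 sequences of length 57 in each class. Here the length exceeds the sample size, so one wants a guarantee that does not deteriorate with the length.

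The second is the simulated example MM1. It has three classes of binary sequences of length 100. The first letter is a fair coin, and each later letter repeats its predecessor with probability 0.45, 0.55 or 0.25, according to the class. With equal priors, the Bayes rule chooses class 3 if there are at most 34 repeats, class 1 if there are 35 to 49, and class 2 otherwise. The repeat probabilities 0.5, 0.505 and 0.21 give exactly the same rule, and the first of these is a model of order zero. So the gap condition fails in this example. Since the Bayes rule has no ties, it also fails at all nearby parameter values.

We use the following notation. Sequences $\mathbf x=(x_1,\ldots,x_d)$ have letters in a set $S$ of size $s\ge2$. Class $j$, $1\le j\le J$, has distribution $G_j$ on $S^d$ and a known prior probability $\pi_j>0$. It contributes $n_j$ training sequences, all training sequences are independent, and
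$$m=\min_j n_j,\qquad N=\min_j\, n_j/\pi_j .$$
Thus $N$ is the total sample size when the $n_j$ are proportional to the priors. A rule $\delta$ has misclassification probability $\Delta(\delta)=\sum_j\pi_jG_j\{\delta\ne j\}$. The Bayes rule $\delta_B(\mathbf x)=\arg\max_j\pi_jG_j(\mathbf x)$ has risk $\Delta_B$, and $\mathcal E(\delta)=\Delta(\delta)-\Delta_B$ is the excess risk. Ties between classes go to the smallest index. We write $f_{\mathbf x}(w)$ for the number of occurrences of the word $w$ in $\mathbf x$, and $f_{\mathbf x}(u\cdot)=\sum_{a\in S}f_{\mathbf x}(ua)$. The letter $C$ denotes absolute constants.

Section 2 gives the main bound and a minimax lower bound. Section 3 returns to fixed distributions and examines when the gap condition can be dropped. Section 4 treats classifiers based on voting, and Section 5 lists what remains open. The proofs are collected in the Appendix.

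## 2. Error Bounds for Classifiers Based on Markov Models

A distribution $G$ is Markov of order $k<d$ if
$$G(\mathbf x)=q(x_1,\ldots,x_k)\prod_{u\in S^k,\ a\in S}p(a|u)^{f_{\mathbf x}(ua)}$$
for some initial probabilities (i.p.) $q$ and transition probabilities (t.p.) $p$. The i.p. need not be stationary. For $k=0$, the word $u$ is empty and $q=1$. The maximum likelihood fit $\hat G$ of order $k$ from $\mathbf x_1,\ldots,\mathbf x_n$ uses the empirical distribution $\hat q$ of the initial words and
$$\hat p(a|u)=\frac{\sum_i f_{\mathbf x_i}(ua)}{\sum_i f_{\mathbf x_i}(u\cdot)} .$$
If the denominator is zero, we take $\hat p(\cdot|u)$ to be uniform. Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

**Fact 1.** *If $G$ is Markov of order $k<d$, the fit of order $k$ from $n$ independent sequences satisfies $E\,H^2(G,\hat G)\le Cs^{k+1}/n$.*

Fix $1\le\bar k<d$ and a set $\mathcal K\subset\{0,\ldots,\bar k\}^J$ of $M$ candidate order vectors. For $\mathbf k\in\mathcal K$, let $\hat\delta_{\mathbf k}(\mathbf x)=\arg\max_j\pi_j\hat G_j(\mathbf x)$, where $\hat G_j$ is the fit of order $k_j$ to class $j$. For $2\le V\le m$, split each class into $V$ folds of sizes $n_j(v)\in\{\lfloor n_j/V\rfloor,\lceil n_j/V\rceil\}$, without looking at the data. A superscript $(-v)$ indicates that fold $v$ is left out, and we call the $\hat\delta^{(-v)}_{\mathbf k}$ the *fold classifiers*. Let $\hat{\mathbf k}$ be any minimizer over $\mathcal K$ of
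$$\widehat\Delta_{CV}(\mathbf k)=\frac1V\sum_{v=1}^V\sum_{j=1}^J\frac{\pi_j}{n_j(v)}\sum_{\mathbf x_{ji}\in\text{ fold }v}I\{\hat\delta^{(-v)}_{\mathbf k}(\mathbf x_{ji})\ne j\}.$$
The classifier of DCG is the refitted rule $\hat\delta_{CV}=\hat\delta_{\hat{\mathbf k}}$. They take $\mathcal K=\{0,\ldots,\bar k\}^J$.

The CV criterion evaluates the fold classifiers but never the refitted one. The gap condition sidesteps this difficulty by forcing the selected models to be correct. Without it, we have to compare the refitted classifier with the fold classifiers at wrong orders.

In the rest of this section, $J=2$. Say that a *reversal* occurs at $(\mathbf x,\mathbf k)$ if the $V$ numbers $\pi_1\hat G_1^{(-v)}(\mathbf x)-\pi_2\hat G_2^{(-v)}(\mathbf x)$ are all nonnegative while $\pi_1\hat G_1(\mathbf x)-\pi_2\hat G_2(\mathbf x)\le0$, or if the same holds with the classes interchanged.

Call $G$ *$\epsilon$-positive* if, at every position, every letter has conditional probability at least $\epsilon$ given the preceding letters. This is the positivity assumption of DCG in quantitative form. Put
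$$\Lambda=\epsilon^{-(\bar k+1)} .$$

**Fact 2.** *Let $G_1,G_2$ be $\epsilon$-positive and Markov of order at most $\bar k$. For every $\mathbf x\in S^d$ and every $\mathbf k\in\{1,\ldots,\bar k\}^2$, correct or not, the probability of a reversal at $(\mathbf x,\mathbf k)$ is at most $\{(V\Lambda)^C\log m/\sqrt m\}^V$.*

The reason is as follows. Up to an error of order $\log m/m$, whatever the length, each fitted log-likelihood ratio is an average of independent contributions from the folds. A reversal forces all $V$ contributions to be nearly zero. However, the first or the last letter of the training sequences makes each contribution fluctuate on a scale of at least $m^{-1/2}$.

Write $\mu=\pi_1G_1+\pi_2G_2$ and $\nu=|\pi_1G_1-\pi_2G_2|$. For $\alpha\ge0$ and $0<h\le1$, the margin condition of Mammen and Tsybakov (1999) is
$$\mu\{\mathbf x:\nu(\mathbf x)\le t\mu(\mathbf x)\}\le(t/h)^\alpha\quad\text{for all }t>0.\tag{2.1}$$
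The corresponding rate function is
$$\rho(z)=h\,(z/h^2)^{(1+\alpha)/(2+\alpha)} .$$
For $\alpha=0$, (2.1) always holds and $\rho(z)=\sqrt z$. If $\nu\ge h\mu$ everywhere, one can let $\alpha\to\infty$ and take $\rho(z)=z/h$.

**Theorem 1.** *Let $J=2$ and $\mathcal K\subset\{1,\ldots,\bar k\}^2$. Suppose that $G_j$ is $\epsilon$-positive and Markov of order $k_j^\star$, where $\mathbf k^\star\in\mathcal K$, and that (2.1) holds. Put $D=s^{k_1^\star+1}+s^{k_2^\star+1}$. Then, for all $d>\bar k$ and $n_1,n_2\ge V$,*
$$E\,\mathcal E(\hat\delta_{CV})\le CV\rho\Big(\frac{D+V\log 2M}{N}\Big)+\Big\{\frac{(V\Lambda)^C\log m}{\sqrt m}\Big\}^V.\tag{2.2}$$

There is no gap condition, $d$ does not appear in the bound, and the classifier uses none of $\mathbf k^\star,\epsilon,\alpha,h$. Independent letters are covered, since they form a chain of order one.

Fix $V,\epsilon,\alpha$ and the priors. Since $m\ge N\min_j\pi_j$ and $V/2>(1+\alpha)/(2+\alpha)$, there is a $c>0$ such that the second term of (2.2) is negligible compared with the first as $m\to\infty$ with $\bar k\le c\log m$. In that range the rate is governed by the true orders. The search over orders adds to $D$ only a term of order $\log 2\bar k=O(\log\log m)$.

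**Theorem 2.** *Let $\pi_1=\pi_2=1/2$, $n_1=n_2=N/2$ and $1\le k<d$. Let $\hat\delta$ be any classifier built from the training sample.*

*(a) If $s^k\le N$, there are $(2s)^{-1}$-positive Markov distributions of order $k$ for which $E\,\mathcal E(\hat\delta)\ge\frac1{24}\sqrt{s^k/N}$.*

*(b) If $16\le s^{k+1}\le Nh^2$, there are Markov distributions of order $k$ satisfying (2.1) for which $E\,\mathcal E(\hat\delta)\ge\frac1{720}\,\rho(s^{k+1}/N)$.*

Take $s$ and $V$ fixed, $\mathcal K=\{1,\ldots,\bar k\}^2$ and $\bar k\le c\log m$. By Theorem 1 and part (a), $\hat\delta_{CV}$ attains the minimax rate $\sqrt{s^k/N}$ over $(2s)^{-1}$-positive chains of order $k$. It does so for every length, and simultaneously for all $1\le k\le\bar k$ with $\log\bar k=O(s^k)$. Part (a) also shows that uniform consistency is impossible for orders beyond $\log_sN$.

Several lines of earlier work bear on Theorem 1. Oracle inequalities for CV usually bound the risk of estimators trained without the validation fold (see, e.g., van der Vaart, Dudoit, and van der Laan (2006)). Blanchard and Massart (2006) showed that the hold-out adapts to the margin, and Maillard, Arlot, and Lerasle (2021) extended this to votes among hold-out classifiers. Our Lemma 3 uses their method. These results do not cover refitting, for which Lecué and Mitchell (2012) need additional assumptions.

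Since the Bayes rule is linear in the occurrences of words, one can also minimize the training error over a Vapnik–Chervonenkis class. For known $k$, this gives the rate $\sqrt{s^{k+1}/N}$. It requires a hard combinatorial optimization, and under margin conditions the general bounds carry a logarithmic factor (see Massart and Nédélec (2006)).

On the estimation side, Foster, Block, and Misra (2024) bound the Hellinger risk of maximum likelihood for sequence models by covering numbers. For tables of t.p., this brings in a logarithm of $nd$ that is absent from Fact 1. Shekhtman et al. (2025) study parameter recovery from many trajectories, and Bensimon, Kontorovich, and Wolfer (2026) obtain mixing-free rates, up to logarithms, from one trajectory. These papers do not treat classification with selected orders. We know of no earlier rate for $\hat\delta_{CV}$, and of no consistency result for it without the gap condition.

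## 3. Bayes Risk Consistency Without the Gap Condition

We now fix the distributions, the priors, $d$, $\bar k$ and $V$, as DCG do. If $\mathbf k^\star$ is the vector of true orders, their gap condition says that, for every $\mathbf k\not\ge\mathbf k^\star$, no rule based on positive Markov likelihoods of orders $\mathbf k$ has risk $\Delta_B$.

**Theorem 3.** *Let $G_1,\ldots,G_J$ be Markov of orders at most $\bar k$, with positive i.p. and t.p. Then*
$$E\,\mathcal E(\hat\delta_{CV})=O\{(\log m/\sqrt m)^V\}\quad\text{as }m\to\infty$$
*in each of the following cases.*

*(a) $J=2$, $\mathcal K=\{0,\ldots,\bar k\}^2$, and $n_1/n_2$ is bounded away from $0$ and $\infty$.*

*(b) $\mathcal K=\{1,\ldots,\bar k\}^J$, and either $J=2$ or $\pi_jG_j(\mathbf x)$ has a unique maximizer $j$ for every $\mathbf x$.*

*(c) $\mathcal K=\{0,\ldots,\bar k\}^J$ and the gap condition holds. In this case the excess risk is $O(e^{-cm})$ for some $c>0$.*

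Part (a) deletes the gap condition from the theorem of DCG for two classes of comparable sizes, with no change to their classifier. The uniqueness in (b) holds for Lebesgue almost all parameter values, because a tie is a nontrivial polynomial equation. Part (c) contains their theorem, and its exponential rate is of the kind familiar in discrete classification (see Glick (1973)).

For more than two classes, some condition is needed.

**Theorem 4.** *Let $J=3$, $S=\{0,1\}$, $d=2$ and $\mathcal K=\{0,1\}^3$, with equal priors. On the sequences $(00,01,10,11)$, take*
$$G_1=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big),\qquad G_2=\big(\tfrac14,\tfrac18,\tfrac38,\tfrac14\big),\qquad G_3=\big(\tfrac15,\tfrac1{10},\tfrac35,\tfrac1{10}\big).$$
*Fix any $V\ge2$ and let $n_1=n_2=n_3=V\ell$. However ties in $\widehat\Delta_{CV}$ are broken, $\liminf_{\ell\to\infty}E\,\mathcal E(\hat\delta_{CV})>0$.*

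These distributions satisfy all the assumptions of DCG except the gap condition. With probability bounded away from zero, every selected fold classifier attains the Bayes risk and the refitted classifier does not.

## 4. Classifiers Based on Voting

In their numerical work with three classes, DCG classify each pair of classes separately and choose a class with the most wins. This version inherits the two class results.

**Fact 3.** *For $i<j$, let $\delta_{ij}$ be a rule for classes $i$ and $j$, with excess risk $\mathcal E_{ij}$ under priors proportional to $(\pi_i,\pi_j)$. Any rule $\delta$ that chooses a class with the most pairwise wins satisfies $\mathcal E(\delta)\le\sum_{i<j}(\pi_i+\pi_j)\mathcal E_{ij}$.*

So Theorem 1 extends to any number of classes for the pairwise classifier. By Theorem 3(a), for comparable sample sizes this classifier is also consistent with order zero allowed and no gap condition. This covers MM1 and the example in Theorem 4.

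In Theorem 1, positivity and the restrictions on the orders serve only to control refitting. For $J=2$, let $\hat\delta_{\rm vote}$ be the majority vote of the $V$ fold classifiers $\hat\delta^{(-v)}_{\hat{\mathbf k}}$, which CV has already computed.

**Theorem 5.** *Let $J=2$ and $\mathcal K\subset\{0,\ldots,d-1\}^2$. Suppose that $G_j$ is any Markov distribution of order $k_j^\star$, where $\mathbf k^\star\in\mathcal K$, and that (2.1) holds. With $D$ as in Theorem 1,*
$$E\,\mathcal E(\hat\delta_{\rm vote})\le C\rho\Big(\frac{D+V\log 2M}{N}\Big).$$

The chains may be periodic or reducible, and may have zero t.p. When $V\log 2M=O(D)$, this bound matches Theorem 2(b) up to a constant, uniformly in $s,k,d,N,\alpha$ and $h$.

## 5. Concluding Remarks

For two classes, and for pairwise classification of several, the cross-validated Markov classifier needs no gap condition. With positive candidate orders, its excess risk obeys a bound that is free of the sequence length.

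Some questions remain. For the refitted classifier, order zero is covered only for fixed distributions. We have not optimized the constant $c$ in the range $\bar k\le c\log m$, or the dependence on $V$. Theorem 2(b) uses chains with zero t.p., so within the positive chains we claim optimality only for $\alpha=0$ and a fixed alphabet. We also do not know whether the term $\log 2M$ is needed for ordinary CV.

## Appendix: Proofs and Mathematical Details

We often use the bounds $n_j(v)\ge n_j/(2V)$ and $n_j-n_j(v)\ge n_j/3$.

The first lemma is a discrete form of known bounds in terms of the Hellinger process (see Kabanov, Liptser, and Shiryaev (1986); Valkeila and Vostrikova (1986)). We include a proof for completeness.

**Lemma 1.** *Let $P,Q$ on $S^d$ be given by conditional distributions $P_t,Q_t$ of the $t$th letter given the past, and put $b_t=H^2(P_t,Q_t)$. Then $H^2(P,Q)\le81w$, where $w=E_P\min(1,\sum_tb_t)$.*

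**Proof.** The sum $B_t=b_1+\cdots+b_t$ depends only on the first $t-1$ letters. Let $Q'$ use $Q_t$ when $B_t\le1$, and $P_t$ otherwise. Put
$$b_t'=b_tI(B_t\le1),\qquad W=\sum_tb_t'\le\min(1,B_d),\qquad \Pi=\prod_t(1-b_t'/2)\ge1-W/2 .$$
Each $\sqrt{P_tQ_t'}/(1-b_t'/2)$ is a conditional distribution, so $\sum\sqrt{PQ'}/\Pi=1$. Since $1/\Pi-1\le W$, the Cauchy–Schwarz inequality gives
$$\tfrac12H^2(P,Q')=\sum\sqrt{PQ'}\,(1/\Pi-1)\le\sum\sqrt{PQ'}\,W\le w+H(P,Q')\sqrt w .$$
Hence $H(P,Q')\le3\sqrt w$. The distributions $Q$ and $Q'$ agree off $\Gamma=\{B_d>1\}$, and $P(\Gamma)\le w$. Therefore
$$H^2(Q,Q')\le2Q'(\Gamma)\le2\{\sqrt{P(\Gamma)}+H(P,Q')\}^2\le32w .$$
The triangle inequality finishes the proof. $\square$

**Proof of Fact 1.** Let $\tilde G$ have the true i.p. and the fitted t.p. Then $H^2(\tilde G,\hat G)=H^2(q,\hat q)$. Its mean is at most $\sum_{q(u)>0}\mathrm{Var}\{\hat q(u)\}/q(u)\le s^k/n$. By Lemma 1,
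$$H^2(G,\tilde G)\le81\sum_{u\in S^k}\varphi_u(H_u^2),$$
where $H_u^2=H^2(p(\cdot|u),\hat p(\cdot|u))$ and $\varphi_u(z)=E_G\min\{1,zf_{\mathbf X}(u\cdot)\}$. It suffices to prove that $E\varphi_u(H_u^2)\le Cs/n$.

Fix $u$, and write $\varphi=\varphi_u$ and $T=\sum_if_{\mathbf x_i}(u\cdot)$. The function $\varphi$ is nondecreasing, and $\varphi(yz)\le(1+y)\varphi(z)$ for $y\ge0$. If $\beta=G\{f_{\mathbf X}(u\cdot)>0\}$, then $\varphi\le\beta$. So the event $T=0$ contributes at most $\beta(1-\beta)^n\le1/n$.

As in Billingsley (1961), generate the sample by reading the successive letters that follow $u$ from an infinite i.i.d. list with distribution $p=p(\cdot|u)$. Let $\bar p_t$ be the empirical distribution of its first $t$ entries, so that $\hat p(\cdot|u)=\bar p_T$ when $T\ge1$.

A binomial variable $B$ with mean $\lambda$ satisfies $E(\sqrt B-\sqrt\lambda)^4\le4$. For $\lambda\ge1$, bound the left side by $E(B-\lambda)^4/\lambda^2\le3+1/\lambda$. For $\lambda<1$, bound it by $E(B-\lambda)^2$. Summing over letters gives $\|tH^2(p,\bar p_t)\|_2\le2s$. Now $\bar p_t$ is a reverse martingale and $H^2(p,\cdot)$ is convex. By Doob's inequality,
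$$Y(t)=t\sup_{t'\ge t}H^2(p,\bar p_{t'})\quad\text{satisfies}\quad\|Y(t)\|_2\le4s .$$

For $1\le r\le n$, let $t_r$ be the least integer $t\ge1$ with $\varphi(1/t)\le r/n$, and put $t_0=\infty$. Since $t_n=1$, the events $F_r=\{t_r\le T<t_{r-1}\}$ partition $\{T\ge1\}$. On $F_r$,
$$\varphi(H_u^2)\le\{1+Y(t_r)\}\,r/n .$$
If $r\ge2$ and $F_r$ is nonempty, then $t=t_{r-1}-1\ge1$ has $\varphi(1/t)>(r-1)/n$. The sequences are independent and $1-e^{-y}\ge\frac12\min(1,y)$, so
$$P(F_r)\le P(T\le t)\le e\,Ee^{-T/t}\le e^{1-n\varphi(1/t)/2}\le e^{1-(r-1)/2}.$$
The final bound is trivially true for $r=1$. By the Cauchy–Schwarz inequality,
$$E\varphi(H_u^2)\le\frac1n+\frac{1+4s}n\sum_{r\ge1}r\,e^{1/2-(r-1)/4}\le\frac{Cs}n.\qquad\square$$

For $\phi:S^d\to\mathbb R$, let $c_t$ be the largest change in $\phi$ that can result from altering the $t$th letter, and put $\tau(\phi)^2=\sum_tc_t^2$. A random variable $Z$ has *scale* $\sigma$ if $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Since $\epsilon\le1/s$, we have $\Lambda\ge s^{\bar k+1}\ge\max(4,\bar k+1)$. Part (i) below is a standard coupling bound (see Marton (1996); Paulin (2015)).

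**Lemma 2.** *Let $\mathbf X$ have an $\epsilon$-positive Markov distribution of order at most $\bar k$.*

*(i) $\phi(\mathbf X)$ has scale $\Lambda^2\tau(\phi)$.*

*(ii) If $\phi$ is a sum of functions, each depending on at most $\bar k+1$ consecutive letters, then $\mathrm{Var}\,\phi(\mathbf X)\ge\Lambda^{-5}\tau(\phi)^2$.*

**Proof.** (i) Take two pasts of length $t$ that differ only in the last letter, and couple their futures maximally, one letter at a time. Each block of $\bar k$ new letters agrees with conditional probability at least $\epsilon^{\bar k}$. After such a block, all letters agree. So the letters at position $t+r$ differ with probability at most $\gamma_r=(1-\epsilon^{\bar k})^{\lfloor r/\bar k\rfloor}$, and $\sum_{r\ge0}\gamma_r=\bar k\epsilon^{-\bar k}\le\Lambda^2$.

The $t$th increment of the Doob martingale of $\phi$ is therefore at most $\sum_r\gamma_rc_{t+r}$ in absolute value. By Young's convolution inequality, the squares of these bounds sum to at most $\Lambda^4\tau(\phi)^2$. The Azuma–Hoeffding bound gives (i).

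(ii) Choose a residue class $\mathcal T$ of positions modulo $\bar k+1$ with $\sum_{t\in\mathcal T}c_t^2\ge\tau(\phi)^2/\Lambda$. No window of $\bar k+1$ positions contains two points of $\mathcal T$. Hence, given the letters outside $\mathcal T$, the letters in $\mathcal T$ are independent and $\phi$ is additive in them.

At most $\bar k+1$ of the one-step conditional probabilities involve $X_t$. So each value of $X_t$ has probability at least $1/\Lambda$ given all other letters. The effect on $\phi$ of altering $X_t$ depends on at most $2\bar k$ neighbouring letters. With probability at least $\epsilon^{2\bar k}\ge\Lambda^{-2}$, these letters take values at which the change $c_t$ is attained. In that case the term belonging to $t$ has conditional variance at least $\Lambda^{-2}c_t^2$. Taking expectations and summing over $\mathcal T$ gives (ii). $\square$

**Proof of Fact 2.** Below, $A$ denotes a quantity $(V\Lambda)^C$, where $C$ may change from line to line. As $V\Lambda\ge8$, it absorbs absolute constants. For later use we allow any $\mathbf k\in\{0,\ldots,\bar k\}^2$.

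Fix $\mathbf x$ and a class $j$, and write $k=k_j$. Consider the following functions $\phi$ of a sequence $\mathbf y$, each with a coefficient $\kappa_\phi$ and a size $\ell_\phi$. Here $u\in S^k$ and $a\in S$.

| $\phi(\mathbf y)$ | $\kappa_\phi$ | $\ell_\phi$ |
|---|---|---|
| $I(y_1=x_1,\ldots,y_k=x_k)$ | $1$ | $1$ |
| $f_{\mathbf y}(ua)$ | $f_{\mathbf x}(ua)$ | $d-k$ |
| $f_{\mathbf y}(u\cdot)$ | $-f_{\mathbf x}(u\cdot)$ | $d-k$ |

There are at most $2\Lambda$ such functions, and $\sum_\phi|\kappa_\phi|/\ell_\phi=3$. If their means $\bar\phi$ over a sample are positive, the fit from that sample satisfies $\log\hat G_j(\mathbf x)=\sum_\phi\kappa_\phi\log\bar\phi$. With $E_j$ denoting expectation under $G_j$, define
$$\psi_j=\sum_\phi\kappa_\phi\Big(\frac{\phi}{E_j\phi}-1\Big),\qquad\omega=\max_{j=1,2}\frac{\tau(\psi_j)}{\sqrt{n_j}} .$$
We prove that, whenever $\omega>0$,
$$P\{\text{reversal at }(\mathbf x,\mathbf k)\}\le\Big\{A\log m\Big(\frac1{\sqrt m}+\frac1{m\omega}\Big)\Big\}^V,\tag{A.1}$$
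and that
$$\tau(\psi_j)\ge1/3\quad\text{if }k_j\ge1.\tag{A.2}$$
If both orders are positive, (A.2) gives $\omega\ge1/(3\sqrt m)$, and Fact 2 follows.

*Step 1: proof of (A.2).* Let $\phi_0$ be the indicator in the table, and let $F(\cdot)=E_jf_{\mathbf X}(\cdot)$. Up to an additive constant,
$$\psi_j(\mathbf y)=\frac{\phi_0(\mathbf y)}{E_j\phi_0}+\sum_{t=1}^{d-k}g(y_t\cdots y_{t+k}),\qquad g(ua)=\frac{f_{\mathbf x}(ua)}{F(ua)}-\frac{f_{\mathbf x}(u\cdot)}{F(u\cdot)} .$$
For every $u$ we have $\sum_aF(ua)g(ua)=0$.

Suppose that $|g(ua)|\ge1/3$ for some word $ua$. Then $g(ua')$ has the opposite sign for some $a'$. In a sequence ending in $ua$, changing the last letter to $a'$ changes $\psi_j$ by at least $1/3$.

Otherwise $|g|<1/3$ everywhere. Changing the first letter of $\mathbf x$ then changes the indicator term by at least $1$. It affects only one term of the sum, and changes that term by less than $2/3$. This proves (A.2).

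*Step 2: linearization.* Each count in the table has $\tau(\phi)^2\le(k+1)^2(d-k)$ and $E_j\phi\ge(d-k)/\Lambda$. By Lemma 2(i), $\phi/E_j\phi$ has scale $\Lambda^4/\sqrt{\ell_\phi}$. The same holds for $\phi_0/E_j\phi_0$, which lies in $[0,\Lambda]$. Also, $\psi_j$ has mean zero and scale $\Lambda^2\tau(\psi_j)$.

Put $\xi=V\sqrt{2\log m}$ and $\zeta=\Lambda^4\xi/\sqrt m$. We may assume $\zeta\le1/2$, since otherwise (A.1) is trivial. The mean of a variable of scale $\sigma$ over one fold of class $j$ deviates from its expectation by more than $\sigma\xi/\sqrt{n_j}$ with probability at most $2e^{-\xi^2/(4V)}=2m^{-V/2}$. So there is an event $\Omega$, with $P(\Omega^c)\le12V\Lambda m^{-V/2}$, on which the fold means satisfy
$$\Big|\frac{\bar\phi_{jv}}{E_j\phi}-1\Big|\le\frac{\zeta}{\sqrt{\ell_\phi}},\qquad|\bar\psi_{jv}|\le\Lambda^2\xi\omega\qquad\text{for all }j,v,\phi .$$

Let $I$ consist of all folds, or of all but one. Let $L_I$ be the value of $\log\{\pi_1\hat G_1(\mathbf x)/\pi_2\hat G_2(\mathbf x)\}$ fitted on $I$, and let $L_0$ be its value when each sample mean is replaced by its expectation. Write $\bar\psi_{jI}$ for the mean of $\psi_j$ over the sequences of class $j$ in $I$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, and $\sum|\kappa_\phi|/\ell_\phi=3$ in each class, on $\Omega$ we have
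$$|L_I-L_0-\bar\psi_{1I}+\bar\psi_{2I}|\le6\zeta^2 .$$
This is the point at which the length $d$ cancels.

The mean $\bar\psi_{jI}$ gives each fold in $I$ a weight within $3/m$ of $1/|I|$. Define the independent variables $Y_v=L_0+\bar\psi_{1v}-\bar\psi_{2v}$. On $\Omega$,
$$\Big|L_I-\frac1{|I|}\sum_{v\in I}Y_v\Big|\le r,\qquad\text{where }\ r=6\zeta^2+\frac{6V\Lambda^2\xi\omega}m\le\frac{A(1+\omega)\log m}m.\tag{A.3}$$

*Step 3: a reversal makes every $Y_v$ small.* Let $\bar Y$ be the average of the $Y_v$, and $\bar Y^{(-v)}$ the average without $Y_v$. Suppose that a reversal occurs on $\Omega$. By (A.3), after changing all signs if necessary, $\bar Y\le r$ and $\bar Y^{(-v)}\ge-r$ for every $v$. Averaging the latter inequalities gives $\bar Y\ge-r$. Thus, for every $v$,
$$Y_v=V\bar Y-(V-1)\bar Y^{(-v)}\le(2V-1)r,$$
and consequently
$$Y_v=V\bar Y-\sum_{v'\ne v}Y_{v'}\ge-Vr-(V-1)(2V-1)r .$$
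So $|Y_v|\le2V^2r$ for all $v$. By independence,
$$P(\text{reversal})\le P(\Omega^c)+\prod_{v=1}^VP(|Y_v|\le2V^2r).\tag{A.4}$$

*Step 4: anti-concentration.* Consider $l$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\beta_3$. By the Berry–Esseen theorem, their mean lies in a given interval of length $\lambda$ with probability at most $\lambda\sqrt l/\sigma+C\beta_3/(\sigma^3\sqrt l)$.

Apply this to $\bar\psi_{jv}$ for the class $j$ attaining $\omega$, conditionally on the other class. Lemma 2 gives $\sigma^2\ge\Lambda^{-5}\tau(\psi_j)^2$ and $\beta_3\le C\Lambda^6\tau(\psi_j)^3$. Also $m/(2V)\le l\le n_j$. Hence
$$P(|Y_v|\le2V^2r)\le A\Big(\frac r\omega+\frac1{\sqrt m}\Big).$$
Together with (A.3) and (A.4), this proves (A.1). $\square$

Write $\mathcal E_v(\mathbf k)=\mathcal E(\hat\delta^{(-v)}_{\mathbf k})$ and $\bar{\mathcal E}(\mathbf k)=V^{-1}\sum_v\mathcal E_v(\mathbf k)$.

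**Lemma 3.** *Under the assumptions of Theorem 5, $E\,\bar{\mathcal E}(\hat{\mathbf k})\le C\rho(z)$, where $z=(D+V\log2M)/N$.*

**Proof.** Put $t=h(z/h^2)^{1/(2+\alpha)}$ and $\rho=\rho(z)$, so that $t(t/h)^\alpha=z/t=\rho$. We may assume $t\le1$, since otherwise $\rho>1$.

For a rule $\delta$, let $W=\{\delta\ne\delta_B,\ \mu>0\}$. Then $\mathcal E(\delta)=\sum_W\nu$. Splitting $W$ according to whether $\nu\le t\mu$, and using (2.1), we get
$$t\mu(W)\le\rho+\mathcal E(\delta),\qquad\mathcal E(\delta)\le\rho+\frac1t\sum_W\frac{\nu^2}\mu.\tag{A.5}$$

If $\delta$ is based on fits $\hat G_j$, then $\sqrt{\pi_1G_1}-\sqrt{\pi_2G_2}$ and its fitted version have weakly opposite signs on $W$. There,
$$\frac{\nu^2}\mu\le2\big(\sqrt{\pi_1G_1}-\sqrt{\pi_2G_2}\big)^2\le4\sum_j\pi_j\Big(\sqrt{G_j}-\sqrt{\hat G_j}\Big)^2 .$$
Fact 1 and (A.5) now yield
$$E\,\mathcal E_v(\mathbf k^\star)\le\rho+\frac{CD}{Nt}\le C\rho.\tag{A.6}$$

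Let $\hat{\mathcal E}_v(\mathbf k)$ be the weighted error of $\hat\delta^{(-v)}_{\mathbf k}$ on fold $v$, minus that of $\delta_B$. Condition on the other folds. Then $\hat{\mathcal E}_v(\mathbf k)$ has mean $\mathcal E_v(\mathbf k)$ and is a sum of independent terms bounded in absolute value by $b=2V/N$. Their second moments sum to at most $b\mu(W)$, with $W$ taken for $\hat\delta^{(-v)}_{\mathbf k}$.

Take $\lambda=t/(2b)$. From $e^y\le1+y+y^2$ for $|y|\le1$, and from (A.5), the conditional expectation satisfies
$$E\exp\big[\pm\lambda\{\hat{\mathcal E}_v(\mathbf k)-\mathcal E_v(\mathbf k)\}\big]\le e^{\lambda^2b\mu(W)}\le e^{\lambda\{\rho+\mathcal E_v(\mathbf k)\}/2}.$$
Put $U_v=\max_{\mathbf k}\{|\hat{\mathcal E}_v(\mathbf k)-\mathcal E_v(\mathbf k)|-\mathcal E_v(\mathbf k)/2\}$. Then $Ee^{\lambda U_v}\le2Me^{\lambda\rho/2}$, and Jensen's inequality gives
$$EU_v\le\rho/2+(2b/t)\log2M\le C\rho .$$
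The vector $\hat{\mathbf k}$ minimizes $\sum_v\hat{\mathcal E}_v(\mathbf k)$. Therefore
$$\tfrac12\bar{\mathcal E}(\hat{\mathbf k})\le\frac1V\sum_v\{\hat{\mathcal E}_v(\hat{\mathbf k})+U_v\}\le\frac1V\sum_v\{\hat{\mathcal E}_v(\mathbf k^\star)+U_v\}.$$
Take expectations and apply (A.6). $\square$

**Proof of Theorem 1.** Suppose that $\hat\delta_{CV}(\mathbf x)\ne\delta_B(\mathbf x)$. Then either some $\hat\delta^{(-v)}_{\hat{\mathbf k}}(\mathbf x)$ differs from $\delta_B(\mathbf x)$, or there is a reversal at $(\mathbf x,\hat{\mathbf k})$. Weighting by $\nu(\mathbf x)$ and summing gives
$$\mathcal E(\hat\delta_{CV})\le V\bar{\mathcal E}(\hat{\mathbf k})+\sum_{\mathbf k\in\mathcal K}\sum_{\mathbf x}\nu(\mathbf x)\,I\{\text{reversal at }(\mathbf x,\mathbf k)\}.$$
Take expectations, and apply Lemma 3 and Fact 2. We have $\sum_{\mathbf x}\nu(\mathbf x)\le1$, and the factor $M\le\Lambda^2$ is absorbed by increasing $C$. $\square$

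**Proof of Theorem 2.** We use the hypercube method of Assouad (1983), in the form usual for margin conditions (see Audibert and Tsybakov (2007)).

Take $2r$ disjoint nonempty cells $A_l^\pm\subset S^d$, $1\le l\le r$, and numbers $w,t\in(0,1]$. For $\sigma\in\{-1,1\}^r$, put
$$G_1^\sigma(A_l^\pm)=\frac{w(1\pm t\sigma_l)}{2r},\qquad G_2^\sigma(A_l^\pm)=\frac{w(1\mp t\sigma_l)}{2r},$$
with the mass spread uniformly within each cell. The remaining mass $1-w$ of each class lies outside the cells and does not depend on $\sigma$.

Changing one $\sigma_l$ moves each $G_j^\sigma$ by at most $2wt^2/r$ in $H^2$. Suppose that
$$wt^2=r/(8N).\tag{A.7}$$
Since $H^2$ is subadditive over products, the two distributions of the training sample are within $1/2$ in $H$, and hence in total variation. The change reverses the Bayes label on $A_l^+\cup A_l^-$, a set of $\nu$-mass $wt/r$. At each point of this set, the two probabilities that $\hat\delta$ misses the Bayes label sum to at least $1/2$. Averaging over $\sigma$ gives
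$$\max_\sigma E\,\mathcal E(\hat\delta)\ge wt/4.\tag{A.8}$$

(a) Let each cell consist of the sequences with a given initial $k$-word. Take $r=\lfloor s^k/2\rfloor$ and $w=2r/s^k\ge2/3$. If one word is left over, spread the remaining mass uniformly over its sequences. Then (A.7) holds with $t=\frac14\sqrt{s^k/N}\le1/4$. Both distributions are Markov of order $k$ with uniform t.p. Each one-step conditional probability is at least $(1-t)/\{(1+t)s\}\ge1/(2s)$. Now (A.8) gives (a).

(b) Split $S$ into sets $S'$ and $S''$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$, and fix $o\in S''$. Let $\mathcal X$ consist of the sequences with $x_k\in S'$, $x_{k+1}\in S''$, and all later letters equal to $o$. Every distribution on $\mathcal X$ is Markov of order $k$. Indeed, a $k$-word ending in $S'$ occurs only at the start, and a $k$-word ending in $S''$ is always followed by $o$.

We have $|\mathcal X|=s^{k-1}\lfloor s^2/4\rfloor\ge2s^{k+1}/9$, so $|\mathcal X|\ge4$. Use points of $\mathcal X$ as cells, with
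$$r=\lfloor(|\mathcal X|-2)/2\rfloor\ge|\mathcal X|/5 .$$
Place the remaining masses of the two classes on two further, distinct points of $\mathcal X$.

Put $z=r/(8N)$, so that $s^{k+1}/(180N)\le z\le h^2$. Take $t=h(z/h^2)^{1/(2+\alpha)}$ and $w=(t/h)^\alpha$. Then (A.7) holds. The ratio $\nu/\mu$ equals $t$ on the cells, which have $\mu$-mass $w$, and equals $1$ on the rest of the support. So (2.1) holds. Finally, $wt=\rho(z)\ge\rho(s^{k+1}/N)/180$, and (A.8) gives (b). $\square$

**Proof of Theorem 3.** The distributions are $\epsilon$-positive for some $\epsilon>0$. There are finitely many rules on $S^d$. Let $\gamma$ be the least positive excess risk among them. If there is none, there is nothing to prove.

Let $\Omega_0$ be the event that, in each fold of each class, the empirical distribution on $S^d$ is within a fixed $\eta>0$ of $G_j$ in total variation. By Hoeffding's inequality, $P(\Omega_0^c)=O(e^{-cm})$. For small $\eta$, continuity gives the following on $\Omega_0$.

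- All fitted parameters are positive.
- For $\mathbf k\ge\mathbf k^\star$, the refitted classifier and all fold classifiers have zero excess risk.
- The error of every rule on every fold is within $\gamma/(3V)$ of its risk.

In each case $\mathcal K$ contains some $\mathbf k\ge\mathbf k^\star$. Comparing $\hat{\mathbf k}$ with it gives $\bar{\mathcal E}(\hat{\mathbf k})\le2\gamma/(3V)$. Hence
$$\mathcal E_v(\hat{\mathbf k})=0\quad\text{for all }v,\text{ on }\Omega_0.\tag{A.9}$$

(c) The gap condition and (A.9) force $\hat{\mathbf k}\ge\mathbf k^\star$. So $\mathcal E(\hat\delta_{CV})=0$ on $\Omega_0$.

(b) Suppose that, on $\Omega_0$, $\hat\delta_{CV}$ gives $\mathbf x$ a label $j$ that is not optimal. Under either assumption, the optimal label $i$ at $\mathbf x$ is unique. By (A.9), all fold classifiers choose $i$. So there is a reversal at $\mathbf x$ for the pair of classes $(i,j)$. Apply Fact 2, and sum over the finitely many sequences, pairs and orders.

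(a) As in (b), a positive excess risk on $\Omega_0$ requires a reversal at some $(\mathbf x,\hat{\mathbf k})$. The numbers $\tau(\psi_j)$ do not depend on the sample sizes, and $n_1,n_2=O(m)$. So (A.1) gives the required bound whenever $\tau(\psi_1)>0$ or $\tau(\psi_2)>0$. By (A.2), only $\mathbf k=(0,0)$ remains.

Put $p_j(a)=E_jf_{\mathbf X}(a)/d$. At order zero, $g(a)=f_{\mathbf x}(a)/\{dp_j(a)\}-1$, so $\tau(\psi_j)=0$ only if $f_{\mathbf x}/d=p_j$. There are three cases.

If $p_1\ne p_2$, then for every $\mathbf x$ some $\tau(\psi_j)$ is positive, and (A.1) applies.

If $p_1=p_2$ and $\pi_1\ne\pi_2$, then for small $\eta$ all fitted classifiers of order $(0,0)$ choose the class with the larger prior everywhere on $\Omega_0$. Refitting then changes nothing.

If $p_1=p_2$ and $\pi_1=\pi_2$, then $G_1\ne G_2$, because $\gamma$ exists. On $\Omega_0$, a fold classifier of order $(0,0)$ chooses class 1 exactly when a finite linear combination $L$ of the letter counts is nonnegative. Since $p_1=p_2$,
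$$\sum_{\mathbf x}L(\mathbf x)\{G_1(\mathbf x)-G_2(\mathbf x)\}=0 .$$
Zero excess risk would require $L\ge0$ where $G_1>G_2$, and $L<0$ on the nonempty set where $G_1<G_2$. The sum would then be positive. By (A.9), $(0,0)$ is not selected on $\Omega_0$. $\square$

**Proof of Theorem 4.** The optimal label is 1 at $01$ and 3 at $10$. Labels 1 and 2 are both optimal at $00$ and at $11$.

For $j=1,2$, write the relative frequencies of $00$ and $11$ in fold $v$ of class $j$ as
$$\frac14+\frac{U_{jv}+Z_{jv}}{\sqrt\ell}\qquad\text{and}\qquad\frac14+\frac{U_{jv}-Z_{jv}}{\sqrt\ell}.$$
The vector of all $U_{jv}$ and $Z_{jv}$ has a nonsingular normal limit. Put $(z_1,\ldots,z_V)=(V-1,-1,\ldots,-1)$, and consider the point
$$Z_{1v}=1/V,\qquad Z_{2v}=z_v,\qquad U_{1v}=2Vz_v,\qquad U_{2v}=-2Vz_v.\tag{A.10}$$
Let $\Omega_1$ be the event that the vector lies in a small fixed ball around (A.10), and that all fold frequencies in all three classes are within $\ell^{-1/4}$ of their means. Then $\liminf P(\Omega_1)>0$. We show that on $\Omega_1$, for large $\ell$, the only minimizer of $\widehat\Delta_{CV}$ is $(0,0,1)$. The comparisons needed are strict, so it suffices to check them at (A.10).

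If $k_3=0$, the fitted probability of $10$ in class 3 tends to $0.55\times0.45<1/4$, so $10$ does not receive label 3. Then $\widehat\Delta_{CV}$ stays above $\Delta_B$ by a positive constant, whereas $\widehat\Delta_{CV}(1,1,1)\to\Delta_B$. Thus $\hat k_3=1$. With $k_3=1$, label 3 goes to $10$ and to no other sequence.

At order zero, the fitted probability of the letter 0 in class $j\le2$ is $1/2+\bar Z_j/\sqrt\ell$, where the bar denotes the average over the folds used. Hence
$$\hat G_j(01)=1/4-\bar Z_j^2/\ell.\tag{A.11}$$
When fold $v$ is left out, $\bar Z_1=1/V$ and $|\bar Z_2|=|z_v|/(V-1)>1/V$. So every fold classifier of order $(0,0,1)$ gives $01$ the label 1, which is also its best label on the validation fold.

It remains to compare the candidates on $00$ and $11$. If these receive labels $i$ and $i'$, they contribute $1/6+B_v/(3\sqrt\ell)$ to the accuracy on fold $v$, where
$$B_v=U_{iv}+Z_{iv}+U_{i'v}-Z_{i'v}.$$
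For $(0,0,1)$, the two fitted letter probabilities differ, so $i\ne i'$. Then $B_v=\pm(Z_{1v}-Z_{2v})\ge-V$.

For $(k_1,k_2,1)$ with $k_1+k_2\ge1$, the values of $\sqrt\ell\,(\hat G_1^{(-v)}-\hat G_2^{(-v)})$ at $00$ and $11$ are
$$-\frac{2V(k_1+k_2)z_v}{V-1}\pm\Big(\frac1V+\frac{z_v}{V-1}\Big)+o(1).$$
The first term exceeds 2 in absolute value, and the second is at most $3/2$ in absolute value. So both sequences receive label 2 if $z_v>0$, and label 1 if $z_v<0$. In either case $B_v=-4V|z_v|\le-4V$. This proves that $\hat{\mathbf k}=(0,0,1)$.

On the whole sample, $\bar Z_1=1/V$ and $\bar Z_2=0$. By (A.11), $\hat\delta_{CV}(01)=2$. Therefore $\mathcal E(\hat\delta_{CV})\ge\frac13(\frac14-\frac18)=\frac1{24}$ on $\Omega_1$. $\square$

**Proof of Fact 3.** Fix $\mathbf x$ and put $a_j=\pi_jG_j(\mathbf x)$. When $j$ beats $l$, call $(a_l-a_j)_+$ the loss of that pair. Let $i$ be an optimal label and let $j\ne i$ be the chosen one.

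Either $j$ beats $i$, or $j$ beats some $l$ that beats $i$. Otherwise $i$ would beat $j$ and every class beaten by $j$, and so would have more wins. This observation is due to Landau (1953). In both cases, $a_i-a_j$ is at most the total loss of all pairs. Summed over $\mathbf x$, the loss of the pair $(i,j)$ equals $(\pi_i+\pi_j)\mathcal E_{ij}$. $\square$

**Proof of Theorem 5.** Wherever $\hat\delta_{\rm vote}$ differs from $\delta_B$, at least $V/2$ of the fold classifiers do too. So $\mathcal E(\hat\delta_{\rm vote})\le2\bar{\mathcal E}(\hat{\mathbf k})$, and Lemma 3 applies. $\square$
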